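# The Optimal Trade-off between Restarts and Competitive Ratio in Heterogeneous Offloading Systems with Unknown Task Sizes

Claude

*Autonomous unpublished manuscript*

**Abstract**—A scheduler that does not know task sizes can repair a poor placement by cancelling a task and restarting it elsewhere. We determine how much each restart is worth. We consider $n$ tasks on $m$ processors with arbitrary known task-dependent speeds, fixed offloading fees, and charges per unit time. The objective is makespan plus total payment. Suppose that each task faces at most $K+1$ distinct fees and may be restarted at most $k$ times. For $k<K$, no finite competitive ratio is possible. For every fixed $k\ge K$, with $h=k-K+1$, the optimal ratio is $\Theta(n^{1/(2h)})$. In terms of $m$ alone, it lies between $\Omega(m^{1/(2h)})$ and $O((m\log^2m)^{1/(2h)})$. The upper bounds are achieved by a deterministic polynomial-time algorithm, Price-and-Defer (PAD). The lower bounds hold even with randomization, replication, and checkpointing. We also consider set-up times that occupy the processor. If these are ordered consistently with the fees, there are at most $K+1$ fee and set-up pairs per task, and there are no charges per unit time, then the optimal ratio becomes $n^{1/h}$, up to a factor $O(\log^2 n)$.

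**Index Terms**—Computational offloading, restarts, unrelated processors, offloading cost, semi-online algorithms

## 1 Introduction

An offloading system may contain the cores of a device, several edge servers, and machines rented from a cloud. These differ in speed and price, and the speed-up that a machine offers depends on the task. The scheduler can often estimate relative speeds and prices, but it learns the size of a task only by finishing it.

Champati and Liang [1] proposed to handle this uncertainty with very few restarts. They minimized makespan plus offloading cost on $m$ identical local processors and one remote processor. They obtained an $O(\sqrt m)$ competitive ratio with one restart per task for certain remote speeds, and with two restarts for all remote speeds. Multiple remote processors were evaluated only by simulation. Their experiments also indicate that repeated restarts harm average performance.

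This raises a basic question: *what competitive ratio can be achieved with $k$ restarts per task in a general offloading system?* For heterogeneous processors, the guarantees we know of concern makespan alone, with either no restarts [4] or no fixed limit on their number [5].

We answer the question for arbitrary speeds. Let each task face at most $K+1$ distinct fees, as in a system with free local processors and $K$ remote sites, and put $h=k-K+1$. Our contributions are as follows.

- For fixed $k\ge K$, the optimal competitive ratio is $\Theta(n^{1/(2h)})$. As a function of $m$, it is $m^{1/(2h)}$ up to a factor $O((\log m)^{1/h})$. For $k<K$ it is unbounded. Thus each additional fee level consumes exactly one restart, while charges per unit time consume none.
- Without charges per unit time, $K$ restarts give the tight ratio $\Theta(\sqrt m)$ for fixed $K$. In particular, if each task has a single offloading fee, then one restart achieves $O(\sqrt m)$ on any $m$ heterogeneous local and remote processors.
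- For fixed $K$, a ratio polylogarithmic in $m$ requires $\Omega(\log m/\log\log m)$ restarts, and this order suffices.
- Set-up times double the exponent. Under the assumptions of Section 6 (at most $K+1$ ordered fee and set-up pairs, and no charges per unit time), the optimal ratio for fixed $k\ge K$ is $n^{1/h}$ up to a factor $O(\log^2n)$.

Sections 2 and 3 present related work and the model. Section 4 develops the accounting used by our algorithms. Sections 5 and 6 treat systems without and with set-up times. Section 7 covers arbitrary fees, a shared uplink, and dynamic arrivals, and Section 8 concludes.

## 2 Related Work

### 2.1 Minimizing Makespan Plus Offloading Cost

With known processing times, this objective appears in scheduling with rejection [7] and in generalized assignment [8]. The closest work with unknown processing times is [1], whose model is a special case of ours with $K=1$. The same authors studied a single restart in a system of known and unknown processors [2], and offloading with communication delay [3].

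### 2.2 Scheduling with Unknown Task Sizes

For makespan with known speeds and no restarts, the optimal ratio is $\Theta(\sqrt m)$, by the work of Davis and Jaffe [4] (see also [6]). This is our case $k=K=0$ without payments. With unrestricted restarts, Shmoys, Wein, and Williamson [5] obtained $\Theta(\log m)$ on related processors and $O(\log n)$ on unrelated processors. A preemptive $O(\log n)$ bound holds under general packing constraints [9].

For completion-time objectives, limited preemption was studied in [10], and restarts and lossy preemption in [11], [12]. Set-up times on identical processors were studied in [13]. None of these works gives the trade-off considered here.

### 2.3 Related Techniques

We use several established ideas. Multiplicative processor prices come from online load balancing [14] and ascending auctions [15]. Weighting a task by its queue position is classical for total completion time [16]. Paying a fee after incurring an equal expense is the rent-or-buy rule [17]. Our lower bound starts from geometric groups of processors and tasks, as in [5].

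## 3 System Model

### 3.1 Processing, Cost, and Scheduling

There are $m$ processors and $n$ independent tasks, all available at time zero. A processor runs one task at a time. Task $j$ has an unknown size $u_j>0$ and a known nonempty set of eligible processors. For each eligible $i$, we know three nonnegative numbers:

- the time per unit of work $\rho_{ij}$, so that the task needs time $\rho_{ij}u_j$;
- the *fee* $a_{ij}$, paid whenever the task is started on $i$;
- the *usage charge* $r_{ij}$, paid per unit of time that it runs on $i$.

For each task, the fees take at most $K+1$ distinct values, which may depend on the task. The *total cost* is the makespan plus all payments, including those for cancelled attempts. Any weight between delay and cost is absorbed into $a_{ij}$ and $r_{ij}$.

### 3.2 Semi-online Scheduling with Bounded Restarts

A *$k$-restart algorithm* starts each task at most $k+1$ times and loses the work of cancelled attempts. It observes only task completions. It is $\theta$-competitive if its expected total cost is at most $\theta\cdot\mathrm{OPT}$ on every instance, where $\mathrm{OPT}$ is the least total cost of an assignment chosen with knowledge of the sizes.

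Given $k$ and $K$, let $\theta^*_n$ be the best ratio over instances with at most $n$ tasks. Let $\theta^*_m$ be the best ratio over instances with at most $m$ processors. We write $h=k-K+1$. Logarithms are to base two.

## 4 Preliminary Analysis

Fix any reference assignment, which places task $j$ on processor $o(j)$. Write $p_j=\rho_{o(j)j}u_j$ and $r_j=r_{o(j)j}$. Let $V$ be its makespan plus usage charges, and let $F$ be its total fee.

**Lemma 1.** *For every task set $S$, we have $\sum_{j\in S}p_j\le\min\{|S|,m\}V$. If $y_i\ge0$ and $Y\ge\max\{1,\sum_iy_i\}$, then*
$$\sum_j(y_{o(j)}+r_j)p_j\le YV.$$

*Proof.* Group the tasks by $o(j)$. Each processor's load is at most the makespan, and $\sum_jr_jp_j$ is the total usage charge. □

### 4.1 Passes and Levels

Each task holds an *allowance*, initially its smallest fee. An eligible processor is *unlocked* if its fee is at most the allowance. Let $a_j^+$ be the task's next larger fee, or $\infty$ if there is none. For the analysis, call $j$ *covered* if $o(j)$ is unlocked.

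A *pass* takes a set of tasks and starts each at most once, on an unlocked processor. Tasks that remain in the pass and have not been started are *waiting*. Running tasks earn *credit*, counted from zero in each pass. A task leaves the pass in one of three ways:

1. It completes. Completion takes precedence over simultaneous events.
2. Its credit reaches $a_j^+$. It is cancelled and *promoted*, and its allowance becomes $a_j^+$.
3. The algorithm cancels it and *defers* it.

In every pass, the total rate of earning credit will be at least one and at least the rate of usage charges.

A *level* runs a pass on its tasks, then a pass on the tasks just promoted, and so on until none is promoted. The first level receives all tasks. Each later level receives the tasks deferred by its predecessor.

**Proposition 1.** *Suppose that level $h$ defers no task, and let $\Phi$ be the total credit earned. Then there are at most $h(K+1)$ passes, each task is restarted at most $k$ times, and the total cost is at most $(h+2)\Phi+hF$. In each pass, uncovered tasks earn at most $F$ in total.*

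*Proof.* A task is promoted at most $K$ times and deferred at most $h-1$ times. This gives the first two claims.

The makespan and the usage charges are each at most $\Phi$. A task is started at most once per level with a given allowance. The initial allowances sum to at most $F$, and each later allowance is matched by the credit that earned it. Hence the fees are at most $h(F+\Phi)$.

Finally, an uncovered task earns at most $a_j^+\le a_{o(j)j}$ in a pass. □

### 4.2 Rounds

In Section 5, a pass consists of *rounds*, each beginning with all processors idle. A round has parameters $\beta>0$ and $\sigma\ge 0$. A task started on processor $i$ has a fixed *bid* $q_j\ge\max\{\beta,r_{ij}\}$ and earns credit at rate $q_j$.

Tasks are started during an *open period*, throughout which the bids of the running tasks sum to at least one. A *drain* follows, in which no task is started. During the drain, the running tasks also share equally one additional unit of credit per unit time. As soon as at most $\sigma$ tasks are running, they are deferred and the round ends.

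These rules meet the credit requirement of a pass. Let $t_j$ be the time that task $j$ would need to complete on its chosen processor.

**Lemma 2.** *Consider at most $L$ rounds of one pass with common $\beta$ and $\sigma>0$. Let $S$ be the covered tasks started in them. Suppose that*
$$q_jt_j\le2\beta p_j+x_j\qquad(j\in S),\tag{1}$$
*where $x_j\ge0$ and $\sum_{j\in S} x_j\le X$. Then these tasks earn at most*
$$2\beta\sum_{j\in S}p_j+X+2LV+\frac{X}{\beta\sigma}.\tag{2}$$

*Proof.* The first two terms bound the credit from bids. Since $q_j\ge\beta$, (1) gives $t_j\le2V+x_j/\beta$.

The first $2V$ time units of each drain supply at most $2V$ shared credit. After that, task $j$ runs for at most $x_j/\beta$ more time. Its share is below $1/\sigma$, because more than $\sigma$ tasks are running. Summing gives the last two terms. □

## 5 The Case of Negligible Set-up Times

### 5.1 PAD Design Consideration

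The usual approach guesses $\mathrm{OPT}$, cancels tasks that run too long, and doubles the guess. Here, wrong guesses would exhaust the permitted restarts. PAD therefore defers tasks only when few are still running, which requires no estimate of $\mathrm{OPT}$.

The aim is to reduce $N$ tasks to about $N/R^2$ while spending about $R\cdot\mathrm{OPT}$. We use prices whose total excess over a base price $\beta\approx R/N$ is small. With $X=O(V)$ and $\sigma\approx N/R^2$, both the first and last terms of (2) are $O(RV)$.

A *stack pass* constructs such prices from queue lengths. When $n$ is much larger than $m$, an *auction pass* first removes the dependence on $n$.

### 5.2 PAD Algorithm Description

**Stack$(N,R)$** takes at most $N$ tasks, where $N\ge1$. Round $e=0,1,\dots,\lfloor\log N\rfloor$ uses
$$N_e=\frac N{2^e},\quad R_e=\Big(\frac34\Big)^eR,\quad \beta=\frac{2(R_e+1)}{N_e},\quad\sigma=\frac{N_e}{R_e^2}.$$

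1. Give each processor an empty stack, and consider the waiting tasks in any order. If $j$ would occupy height $z\ge1$ on processor $i$, its bid there is $2(R_e+z)/N_e+r_{ij}$. Push it onto an unlocked processor minimizing bid times $\rho_{ij}$.
2. Each processor runs its stack from the top down, without idling.
3. The open period ends as soon as at most $N_e/2$ tasks are waiting. The drain follows.

**Auction$(R)$** takes any number of tasks, where $R\ge1$. A task with $\rho_{ij}=0$ on an unlocked processor is completed there immediately. Round the positive $\rho_{ij}$ and $r_{ij}$ up to integer powers of two, obtaining $\hat\rho_{ij}$ and $\hat r_{ij}$, and leave zeros unchanged.

Put $L=\log(4m)$ and $\sigma=Lm/R^2$. Let $\beta$ be the power of two in $(R/(2m),R/m]$. Each processor has a price $w_i$, initially $\beta$. Define
$$q_{ij}=\max\{w_i,\hat r_{ij}\},\qquad\lambda_j=\min_{i\text{ unlocked}}q_{ij}\hat\rho_{ij}.$$
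A pair $(i,j)$ attaining the minimum is *tight*. Repeat the following round while tasks are waiting.

1. Whenever an idle processor $i$ has a tight waiting task, it starts such a task with the largest $q_{ij}$. That value is the task's bid.
2. The open period ends when no further start is possible and the running bids sum to less than one.
3. For each processor busy at that moment, set its price for the next round to twice its running task's bid. Then drain.

Algorithm 1 combines the two passes. It is deterministic and runs in polynomial time.

> **Algorithm 1: Price-and-Defer (PAD)**
>
> 1. Set $\nu=\min\{n,mL^2\}$ and $R=4\sqrt{K+1}\,\nu^{1/(2h)}$.
> 2. Set $N^{(\ell)}=\nu^{1-(\ell-1)/h}$ for $\ell=1,\dots,h+1$.
> 3. Run levels $\ell=1,\dots,h$. If $\ell=1$ and $n>\nu$, each pass is Auction$(R)$. Otherwise, each pass is Stack$(N^{(\ell)},R)$.

### 5.3 PAD Competitive Ratio Analysis

**Lemma 3.** *Stack$(N,R)$ is a valid pass and defers at most $9N/R^2$ tasks. Its covered tasks earn at most $(20R+8\log(2N))V$.*

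*Proof.* At most $N_e$ tasks wait at the start of round $e$, and none waits after the last round. During the open period, a processor with $z-1>0$ waiting tasks runs the task of height $z$, whose bid is at least $2z/N_e$. More than $N_e/2$ tasks are waiting, so the running bids sum to at least one.

Let $n_i$ be the full height of stack $i$ in this round. A covered task could have chosen $o(j)$ at height at most $n_{o(j)}+1$. Therefore
$$q_jt_j\le\beta p_j+\Big(\frac{2n_{o(j)}}{N_e}+r_j\Big)p_j.$$
Since $\sum_in_i\le N_e$, Lemma 1 gives (1) with $X=2V$. By Lemma 2, the covered credit in this round is at most
$$\Big(4(R_e+1)+2+2+\frac{R_e^2}{R_e+1}\Big)V\le(5R_e+8)V.$$
There are at most $\log(2N)$ rounds, and $\sum_eR_e\le4R$. The number of deferred tasks is at most $(N/R^2)\sum_{e\ge0}(8/9)^e=9N/R^2$. □

**Lemma 4.** *Auction$(R)$ is a valid pass, has at most $L$ rounds, and defers at most $mL^2/R^2$ tasks. Its covered tasks earn at most $(10R+6L)V$.*

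*Proof.* The running bids sum to at least one in the open period by construction. Prices are powers of two and never decrease.

We claim that $\lambda_j$ at least doubles if $j$ waits through a round. Every processor $i$ tight for $j$ is busy when the open period ends. Its task was selected while $j$ was waiting, so that task's bid is at least $q_{ij}$. The new price of $i$ is thus at least $2q_{ij}$. Every other unlocked processor already has $q_{ij}\hat\rho_{ij}\ge2\lambda_j$, as these quantities are powers of two. This proves the claim.

An updated price is twice a power of two smaller than one, so it is at most one. Hence $\lambda_j$ grows by at most $\max\{1,1/\beta\}<2m$ over the pass. There are therefore at most $L$ rounds, and at most $L\sigma$ tasks are deferred.

Each round increases the sum of prices by less than two. The final prices $\bar w_i$ thus satisfy $\sum_i(\bar w_i-\beta)\le2L$. For a covered task, tightness gives
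$$q_jt_j\le2(\bar w_{o(j)}+2r_j)p_j=2\beta p_j+4\Big(\frac{\bar w_{o(j)}-\beta}2+r_j\Big)p_j.$$
By Lemma 1, (1) holds with $X=4LV$. The four terms of (2) are at most $2RV$, $4LV$, $2LV$, and $8RV$. □

**Theorem 1.** *For all $k\ge K$, PAD is a $k$-restart algorithm. For every reference assignment, its total cost is at most*
$$O\big((k+1)^4\nu^{1/(2h)}\big)\,V+O\big((k+1)^3\big)\,F,$$
*where $\nu=\min\{n,m\log^2(4m)\}$ and the constants are absolute. In particular, it is $O((k+1)^4\nu^{1/(2h)})$-competitive.*

*Proof.* By Lemmas 3 and 4 and induction on $\ell$, level $\ell$ defers at most
$$(K+1)\frac{9N^{(\ell)}}{R^2}=\frac9{16}N^{(\ell+1)}$$
tasks. Thus each stack pass receives a permissible number of tasks. Since $N^{(h+1)}=1$, level $h$ defers none.

Each pass earns at most $(20R+8\log(4\nu))V+F$. For auction passes, this uses $\nu\ge m$. Moreover, $\log(4\nu)\le4h\nu^{1/(2h)}$. Proposition 1 completes the proof, since $h\le k+1$ and $K\le k$. □

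With the minimum number of restarts, the logarithm can be removed when there are no usage charges.

**Theorem 2.** *If all $r_{ij}=0$, there is a deterministic $K$-restart algorithm with competitive ratio $O((K+1)\sqrt m)$.*

*Proof.* Run one level of auction passes with $R=\sqrt m$, but set $\sigma=0$. No task is deferred. As in Lemma 4, covered tasks earn at most $(2R+4L)V$ from bids in each pass.

Bids now equal prices, so prices in round $e=0,1,\dots$ are at most $2^e\beta$. A covered task in that round has $t_j\le2^{e+1}V$, which also bounds the total shared credit of covered tasks in the drain. Round $e$ occurs only if $2^e\le1/\beta$. This shared credit therefore sums to at most $4V/\beta\le8\sqrt m\,V$. Apply Proposition 1. □

### 5.4 Tightness of the Competitive Ratio

Our lower bound applies to a larger class of algorithms. They may be randomized, retain all progress, preempt freely, and run concurrent copies whose work adds up. We require only that each task use at most $k+1$ distinct processors.

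Part (b) below is used in Section 6. In that part, a processor must spend one unit of time setting up a task before working on it.

**Lemma 5.** *Let $B\ge2$ and $h,K\ge0$ be integers with $h+K=k+1$. There are systems with $n$ tasks, $n+K$ processors, fees in $\{0,B,\dots,B^K\}$, and no usage charges, on which every such algorithm has ratio at least $B/(48(k+2)^2)$. One may take either*

*(a) $n=\sum_{g=0}^hB^{2g}\le2B^{2h}$, with no set-up times, or*

*(b) $n=\sum_{g=0}^hB^{g}\le2B^{h}$, with unit set-up times.*

*Proof.* Let $n_g=B^{2g}$ in case (a), and $n_g=B^g$ in case (b). For $g=0,\dots,h$, group $g$ has $n_g$ free processors of speed $B^{-g}$. There are also $n_g$ tasks of size $B^{-g}$. Assign the sizes to the task labels uniformly at random, and let $x$ be the task of size one.

Put $U_0=1$ and $U_\kappa=B^{\kappa+1}U_{\kappa-1}$. For $\kappa=1,\dots,K$, add a paid processor $\kappa$ with speed $U_\kappa$ and fee $B^\kappa$. For $\kappa=0,\dots,K$, let $I_\kappa$ be the instance in which $x$ has size $U_\kappa$. Placing each task on its own processor with speed equal to its size shows that $\mathrm{OPT}(I_\kappa)\le3B^\kappa$.

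Fix the algorithm's random bits, and put $C=B/(8(k+1))$.

*Step 1: $x$ is unlikely to skip a group.* For $1\le g\le h$, call a task *$g$-lucky* if its total received work reaches $B^{-g}$ by time $C$, with none of that work supplied by group $g$ or a paid processor.

Groups slower than $g$ supply such a task at most $(k+1)CB^{-g-1}=B^{-g}/8$. Hence faster groups supply it at least $B^{-g}/2$. In case (a), the faster groups have total speed at most $2B^{g-1}$. In case (b), they contain at most $2B^{g-1}$ processors, each completing at most $C$ set-ups by time $C$. In either case, any run has at most $4Cn_g/B$ tasks that are $g$-lucky.

Let $I'$ be $I_0$ with the size of $x$ reduced to $B^{-g}$. The runs on $I'$ and $I_0$ coincide until $x$ has received that much work. So $x$ is $g$-lucky in one run exactly when it is in the other. Conditional on the size vector of $I'$, the label $x$ is uniform among $n_g+1$ tasks. Therefore
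$$\Pr[x\text{ is }g\text{-lucky in }I_0]\le\frac{4C}B=\frac1{2(k+1)}.$$
Since $h\le k+1$, with probability at least $1/2$ the task $x$ is not $g$-lucky for any $g$.

*Step 2: low cost then requires $k+2$ processors.* Assume this event, and suppose that the cost on $I_\kappa$ is at most $CB^\kappa$ for every $\kappa$.

On $I_0$, no paid processor is used and $x$ finishes by time $C$. By the time $x$ has received one unit of work, it has used each of the groups $1,\dots,h$. It has also used group $0$, since the other groups supply at most $1/8$.

On $I_\kappa$ with $\kappa\ge1$, paid processors beyond $\kappa$ are too expensive to be used. Processors slower than $\kappa$ supply $x$ at most
$$(k+1)CB^\kappa U_{\kappa-1}=U_\kappa/8.$$
So $x$ uses processor $\kappa$ before its received work reaches $U_\kappa$.

The run on $I_K$ agrees with the run on $I_\kappa$ until $x$ has received $U_\kappa$. Thus on $I_K$ the task $x$ uses $h+1+K=k+2$ processors, a contradiction.

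It follows that, with probability at least $1/2$, the cost on some $I_\kappa$ exceeds $(C/3)\mathrm{OPT}(I_\kappa)$. Averaging over the random bits, the labelling, and $\kappa$ yields a fixed instance with expected ratio at least $C/(6(K+1))\ge B/(48(k+2)^2)$. □

We can now state the main theorem.

**Theorem 3.** *If $k<K$, no $k$-restart algorithm has a finite competitive ratio, even for one task. For fixed $k\ge K$ and $h=k-K+1$,*
$$\theta_n^*=\Theta\big(n^{1/(2h)}\big),\qquad\Omega\big(m^{1/(2h)}\big)\le\theta_m^*\le O\big((m\log^2m)^{1/(2h)}\big).$$
*For $k=K$ without usage charges, $\theta^*_m=\Theta(\sqrt m)$. All statements hold for both deterministic and randomized algorithms.*

*Proof.* For $k<K$, apply Lemma 5(a) with $h=0$ and $k+1$ paid processors, and let $B\to\infty$. Otherwise, take $B=\lfloor(n/2)^{1/(2h)}\rfloor$ or $B=\lfloor((m-K)/2)^{1/(2h)}\rfloor$. The upper bounds are Theorems 1 and 2. □

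**Corollary 1.** *For fixed $K$, a ratio polylogarithmic in $m$ is achievable with $k=k(m)$ restarts if and only if $k=\Omega(\log m/\log\log m)$.*

*Proof.* It suffices to consider $k\le\log m$. In this range, Theorem 1 and Lemma 5 determine the ratio as $m^{1/(2h)}$ up to polylogarithmic factors. □

*Remark 1:* The lower bounds use free processors of different speeds. They do not assert tightness for the identical local processors of [1].

## 6 The Case of Non-negligible Set-up Times

Suppose now that an attempt needs time $d_{ij}+\rho_{ij}u_j$, where the known set-up time $d_{ij}$ occupies the processor. In this section there are no usage charges. Each task has at most $K+1$ distinct pairs $(a_{ij},d_{ij})$, and these are totally ordered componentwise. This holds, for example, if more distant sites have both higher fees and longer set-ups.

### 6.1 Algorithm Description

We retain the passes and levels of Section 4.1. An allowance is now a pair, and $(a_j^+,d_j^+)$ denotes the next pair. Put
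$$G=2\log(2n),\qquad R=6(K+1)G\,n^{1/h}.$$

The algorithm maintains a nondecreasing estimate $T$, initially the largest set-up time in an initial allowance. It raises $T$ whenever needed to keep $T\ge\Psi/(20RG)$, where $\Psi$ is the credit earned so far in the current pass. A running task is promoted when its credit is at least $a_j^+$ *and* $T\ge d_j^+$. Thus every unlocked set-up time is at most $T$.

Consider a round that begins with $s$ waiting tasks and estimate $T_0$. If $s\le R$, run the tasks one at a time on their fastest unlocked processors, with credit rate one. This ends the pass. Otherwise, proceed as follows.

1. Build stacks from empty, one task at a time. An unlocked processor offering height $z$ is *admissible* if $(R+z)d_{ij}\le2RT_0$. The task chooses an admissible processor minimizing $(R+z)\rho_{ij}$. When run, it earns credit at rate $2(R+z)/s$.
2. A task is *restricted* if some unlocked processor was inadmissible at its turn. A restricted task *fails*, and is deferred, if it earns $8RT_0/s$ without completing or being promoted. A task with no admissible processor receives this credit immediately. It is promoted if it qualifies, and fails otherwise.
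3. Run the stacks from the top down, starting tasks whenever possible subject to at most $\lceil s/R\rceil$ running at once.
4. End the round when at most $s/2$ tasks are waiting. *Abort* it earlier at failure number $\lfloor2s/R\rfloor+1$, and in that case set $T=\max\{T,2T_0\}$. Either way, defer all running tasks.

The total credit rate is at least one. Indeed, either $\lceil s/R\rceil$ tasks are running, or every processor with a nonempty stack is busy, as in Lemma 3.

### 6.2 Competitive Ratio Analysis

Take the reference assignment to be optimal, and include its set-up time in $p_j$. Lemma 1 remains valid.

**Lemma 6.** *A pass on at most $N$ tasks has at most $G$ rounds and defers at most $5GN/R$ tasks.*

*Proof.* Let $D$ be the estimate at the start of the pass. All unlocked set-up times of tasks remaining in the pass are at most $D$. A restricted task can exist only if $(R+s)D>2RT_0$, which implies $T_0<nD$. Each abort at least doubles $T_0$, so there are at most $\log n+1$ aborts.

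At most $\log n$ other rounds halve the number of waiting tasks, and there is at most one round with $s\le R$. That round defers nothing. A round with $s>R$ defers at most $3s/R+2\le5s/R$ tasks. □

**Lemma 7.** *At all times $T\le2\,\mathrm{OPT}$, and each pass earns at most $40RG\cdot\mathrm{OPT}$.*

*Proof.* Initially $T\le\mathrm{OPT}$. Suppose inductively that every round so far began with $T_0\le2\,\mathrm{OPT}$.

Consider a round with $s>R$, and let $n_i$ be the stack heights when building stops. If $o(j)$ was admissible for $j$, and $j$ chose height $z$, then
$$(R+z)t_j\le2RT_0+(R+1+n_{o(j)})p_j.\tag{3}$$
Also, $\sum_jn_{o(j)}p_j\le s\cdot\mathrm{OPT}$ by Lemma 1.

We first show that the round cannot abort if $T_0\ge\mathrm{OPT}$. If $T_0=0$, no task is restricted, so assume $T_0>0$. A covered task with $(R+1+n_{o(j)})p_j\le2RT_0$ has $o(j)$ admissible, and by (3) it does not fail. A covered task that fails therefore has $n_{o(j)}p_j>(R-1)T_0$. There are at most $s/(R-1)$ such tasks.

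An uncovered task has $d_j^+\le\mathrm{OPT}\le T_0$. It can fail only if $a_{o(j)j}\ge a_j^+>8RT_0/s$, and there are at most $s/(8R)$ such tasks. As $R\ge12$, there are at most $2s/R$ failures. Hence an abort never raises $T$ above $2\,\mathrm{OPT}$.

Next we bound the credit. By (3) and the failure limit, tasks that are covered or restricted earn at most
$$8RT_0+(2R+4)\mathrm{OPT}\le19R\cdot\mathrm{OPT}$$
in the round. In a round with $s\le R$, covered tasks earn at most $s(T_0+\mathrm{OPT})\le3R\cdot\mathrm{OPT}$.

All remaining credit is earned continuously by uncovered tasks. While $T<\mathrm{OPT}$, it totals at most $20RG\cdot\mathrm{OPT}$ in the pass, by the rule for raising $T$. Once $T\ge\mathrm{OPT}$, an uncovered task is promoted as soon as its credit is at least $a_j^+$. The further credit of these tasks is at most $F\le\mathrm{OPT}$.

Thus $\Psi\le(39RG+1)\mathrm{OPT}\le40RG\cdot\mathrm{OPT}$. The credit rule therefore also keeps $T\le2\,\mathrm{OPT}$, which completes the induction. □

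**Theorem 4.** *In the model of this section, for fixed $k\ge K$,*
$$\Omega\big(n^{1/h}\big)\le\theta^*_n\le O\big(n^{1/h}\log^2n\big).$$
*The upper bound is deterministic, and the lower bound holds for randomized algorithms.*

*Proof.* By Lemma 6, a level with at most $N$ tasks defers at most $\frac56Nn^{-1/h}$ of them. Hence level $h$ defers none. The bounds on passes, restarts, and total cost in Proposition 1 still apply, because each promotion requires credit at least equal to the new fee. Lemma 7 then gives the upper bound. The lower bound is Lemma 5(b) with $B=\lfloor(n/2)^{1/h}\rfloor$. □

## 7 Extensions

We return to the model without set-up times.

### 7.1 Arbitrarily Many Fee Values

Suppose that each task's positive fees lie within a factor $\Delta\ge1$ of one another. Zero fees are allowed, and the number of distinct fees is unrestricted.

**Theorem 5.** *For fixed $k\ge1$, the optimal ratio on these instances with at most $n$ tasks is $\Theta(\Lambda)$, where*
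$$\Lambda=\min_{1\le K\le k}\max\big\{\Delta^{1/K},\,n^{1/(2(k-K+1))}\big\}.$$

*Proof.* Take a minimizing $K$. Round each task's positive fees up to the values $a\Delta^{\kappa/K}$, $\kappa=1,\dots,K$, where $a$ is its smallest positive fee. This multiplies $F$ by at most $\Delta^{1/K}$ and leaves $V$ unchanged. Theorem 1 gives ratio $O(\Lambda)$.

For the lower bound, assume $\Lambda\ge4$ and put $B=\lfloor\Lambda/2\rfloor$. Let $K\le k+1$ be the largest positive integer with $\Lambda^{K-1}\le\Delta$, and put $h=k+1-K$. The positive fees in Lemma 5(a) then lie within a factor $\Delta$.

If $h=0$, that construction has one task. Otherwise $\Delta^{1/K}<\Lambda$, so the definition of $\Lambda$ gives $n\ge\Lambda^{2h}\ge2B^{2h}$. In both cases the lemma gives ratio $\Omega(\Lambda)$. □

### 7.2 A Shared Uplink

Suppose that there are free local processors and $K$ remote sites, and that site $\kappa$ has fee $a_{\kappa j}$. Before task $j$ first runs at that site, its data must occupy a shared link for a known time $b_{\kappa j}$.

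Run PAD with fees $a_{\kappa j}+b_{\kappa j}$. Before each pass, send each task's data to its newly unlocked sites. For the assignment of an optimal schedule, both $V$ and the modified $F$ are at most $\mathrm{OPT}$, since its total link time is at most its makespan. Our transfers take at most $K$ times the sum of the final allowances, which is at most $K(F+\Phi)$. The competitive ratio in Theorem 1 therefore remains valid.

### 7.3 Dynamic Task Arrivals

For unknown arrival times, we adapt the batching method of [5]. Run a $\theta$-competitive algorithm on all available tasks. Then wait until the time since the batch began equals its total cost, and repeat as soon as tasks are available.

Each such interval has length at most $\theta\cdot\mathrm{OPT}$, and the last arrival occurs by time $\mathrm{OPT}$. The last interval thus ends by $(2\theta+1)\mathrm{OPT}$. The payments are at most the sum of the interval lengths. The resulting ratio is at most $4\theta+2$, with no additional restarts.

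## 8 Conclusion

With known speeds, at most $K+1$ fees per task, and a fixed number $k\ge K$ of restarts, the optimal ratio for makespan plus offloading cost is $\Theta(n^{1/(2(k-K+1))})$. The same exponent governs the dependence on $m$. Usage charges and a shared uplink leave the exponent unchanged, whereas set-up times in the model of Section 6 double the exponent of $n$.

Our results are worst-case bounds, and we have not evaluated average performance. We leave open the factor $(\log m)^{1/h}$ in Theorem 3, the logarithmic factor in Theorem 4, and the optimal dependence on $m$ alone when set-up times are present.

## References

[1] J. P. Champati and B. Liang, "Delay and cost optimization in computational offloading systems with unknown task processing times," *IEEE Trans. Cloud Comput.*

[2] J. P. Champati and B. Liang, "Single restart with time stamps for computational offloading in a semi-online setting," in *Proc. IEEE INFOCOM*, 2017.

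[3] J. P. Champati and B. Liang, "Semi-online algorithms for computational task offloading with communication delay," *IEEE Trans. Parallel Distrib. Syst.*, vol. 28, no. 4, 2017.

[4] E. Davis and J. M. Jaffe, "Algorithms for scheduling tasks on unrelated processors," *J. ACM*, vol. 28, no. 4, 1981.

[5] D. B. Shmoys, J. Wein, and D. P. Williamson, "Scheduling parallel machines on-line," *SIAM J. Comput.*, vol. 24, no. 6, 1995.

[6] J. Sgall, "On-line scheduling," in *Online Algorithms: The State of the Art*, LNCS 1442, Springer, 1998.

[7] Y. Bartal, S. Leonardi, A. Marchetti-Spaccamela, J. Sgall, and L. Stougie, "Multiprocessor scheduling with rejection," *SIAM J. Discrete Math.*, vol. 13, no. 1, 2000.

[8] D. B. Shmoys and É. Tardos, "An approximation algorithm for the generalized assignment problem," *Math. Program.*, vol. 62, 1993.

[9] A. Lindermayr, Z. Liu, and N. Megow, "Polytope scheduling with groups: Unified models and optimal guarantees," arXiv:2501.17682, 2025.

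[10] R. Motwani, S. Phillips, and E. Torng, "Nonclairvoyant scheduling," *Theoret. Comput. Sci.*, vol. 130, 1994.

[11] S. Jäger, G. Sagnol, D. Schmidt genannt Waldschmidt, and P. Warode, "Competitive kill-and-restart and preemptive strategies for non-clairvoyant scheduling," arXiv:2211.02044, 2022.

[12] S. Jäger, M. Klimm, M. Schicker, and P. Warode, "Non-clairvoyant scheduling with lossy preemption," arXiv:2612.06462, 2026.

[13] Y. Kawase, K. Makino, V. L. Phan, and H. Sumita, "Scheduling on identical machines with setup time and unknown execution time," arXiv:2507.11311, 2025.

[14] J. Aspnes, Y. Azar, A. Fiat, S. Plotkin, and O. Waarts, "On-line routing of virtual circuits with applications to load balancing and machine scheduling," *J. ACM*, vol. 44, no. 3, 1997.

[15] D. P. Bertsekas, "The auction algorithm: A distributed relaxation method for the assignment problem," *Ann. Oper. Res.*, vol. 14, 1988.

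[16] W. A. Horn, "Minimizing average flow time with parallel machines," *Oper. Res.*, vol. 21, 1973.

[17] A. R. Karlin, M. S. Manasse, L. Rudolph, and D. D. Sleator, "Competitive snoopy caching," *Algorithmica*, vol. 3, 1988.
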